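# The Query Complexity of Gradient-Free Gaussian Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian variational inference when the target is available only through values of its unnormalized log-density. For a strongly log-concave target in dimension $d$ with condition number $\kappa$, existing guarantees translate into order $\kappa d^3/\varepsilon$ evaluations. We show that the optimal leading term for reaching excess Kullback–Leibler divergence $\varepsilon$ is $(d^3+\kappa d)/\varepsilon$, up to logarithmic factors. The upper bound rests on an unbiased Hessian estimator, built from low-rank control variates, that costs $O(1)$ evaluations per iteration on average. For even targets, and for all targets when $\kappa\le d$, the rate is attained with no burn-in. In the remaining case there is an additive burn-in that is independent of $\varepsilon$ and nearly linear in $\kappa$. We prove matching lower bounds for all randomized algorithms in high dimension.

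## 1 Introduction

Variational inference replaces a distribution $\pi\propto e^{-V}$ by the closest member of a tractable family, most often the Gaussians. In its original black-box form it asks only for values of $V$ (Paisley et al., 2012; Ranganath et al., 2014). This matters when $V$ is computed by code that cannot be differentiated. The resulting gradient estimators are noisy, and much effort has gone into designing control variates for them.

The complexity theory of the problem has mostly assumed access to derivatives. For strongly log-concave targets, the best known guarantees use order $\kappa d/\varepsilon$ Hessians of $V$. A finite-difference Hessian costs order $d^2$ values, so these guarantees become $\kappa d^3/\varepsilon$ evaluations. We know of no better upper bound and no matching lower bound for function values. We therefore ask:

> *How many evaluations of the log-density are needed to fit a Gaussian, and must the cost of poor conditioning multiply the cost of having no derivatives?*

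The two costs turn out to be additive. We establish this in three parts.

1. **A natural-gradient method with cheap Hessian estimates (Section 3).** The method needs $\widetilde O((d^3+\kappa d^2)/\varepsilon)$ evaluations for every $\varepsilon\le1$. If the optimal mean is known, it needs $\widetilde O((d^3+\kappa d)/\varepsilon)$.
2. **The optimal leading term for general targets (Section 4.1).** A local refinement needs $O((d^3+\kappa d)\log(d\kappa)/\varepsilon)$ evaluations after a burn-in of $\kappa\,\mathrm{poly}(d,\log\kappa)$.
3. **Matching lower bounds (Section 4.2).** Every algorithm needs $\widetilde\Omega((d^3+\kappa d)/\varepsilon)$ evaluations. For $\kappa\ge d^2$, this holds even if every query also returns the gradient and the Hessian.

**Related work.** Domke et al. (2023) and Kim et al. (2023) analyze reparameterization gradients. Lambert et al. (2022), Diao et al. (2023) and Kim et al. (2026) use sampled Hessians. The $\kappa d/\varepsilon$ rate in the last two papers is stated for squared Wasserstein distance, which our criterion dominates. Natural-gradient and accelerated schemes are studied by Guilmeau et al. (2026), Park et al. (2026) and in arXiv:2612.16109. Gradient-free methods based on regression or control variates include those of Salimans and Knowles (2013), Le Fay et al. (2025) and Daudel et al. (2026).

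Several of our tools are borrowed. The precision update is that of Khan et al. (2018). The estimator combines randomly pivoted Cholesky (Chen et al., 2025) with randomized truncation (Rhee and Glynn, 2015), and its use of low-rank control variates resembles Hutch++ (Meyer et al., 2021). Ryabchenko et al. (2026) estimate gradient norms from a few Gaussian differences in order to set step sizes; we use such probes to set sampling rates. Our first lower bound uses a matrix-valued analogue of the Schur product argument of Vybíral (2020).

## 2 Problem setting

Fix $d\ge2$, $\kappa\ge3$ and $\varepsilon\in(0,1]$. The potential $V:\mathbb R^d\to\mathbb R$ satisfies
$$I\preceq\nabla^2V\preceq\kappa I,$$
and its minimizer $x^\circ$ satisfies $|x^\circ|^2\le d$. The lower bound $I$ is a choice of scale. The condition on $x^\circ$ can be arranged by finite-difference gradient descent, at a cost of $O(\kappa d)$ evaluations per halving of the distance. We also assume that $\nabla^2V$ is $\rho$-Lipschitz for a known finite $\rho$. This constant affects only the finite-difference radius and appears in no query bound.

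For $q=\mathcal N(m,\Sigma)$, the divergence $\mathrm{KL}(q\|\pi)$ equals, up to a constant,
$$F(q)=\mathbb E_qV-\tfrac12\log\det\Sigma .$$
The unique minimizer $q_*=\mathcal N(m_*,\Sigma_*)$ satisfies (Lambert et al., 2022)
$$\mathbb E_{q_*}\nabla V=0,\qquad \mathbb E_{q_*}\nabla^2V=\Sigma_*^{-1}.\tag{1}$$
The error of $q$ is $\Delta(q)=F(q)-F(q_*)$.

> **Gradient-free Gaussian variational inference**
>
> *Parameters:* $d,\kappa,\rho,\varepsilon$ and a budget $N$.
>
> For $i=1,\dots,N$, the algorithm chooses $x_i$, adaptively and possibly at random, and observes $V(x_i)$.
>
> *Output:* a Gaussian $\hat q$.

Let $Q(d,\kappa,\varepsilon)$ be the least $N$ such that, for every $\rho$, some algorithm achieves $\Delta(\hat q)\le\varepsilon$ with probability at least $2/3$ on every such $V$. Define $Q_{\rm even}\le Q$ by restricting to even potentials, for which $m_*=0$.

**Finite differences.** For unit vectors $u,v$ and a radius $\tau>0$, put
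$$\delta(x;u)=\frac{V(x+\tau u)-V(x)}\tau,\qquad \delta^2(x;u,v)=\frac{\delta(x+\tau v;u)-\delta(x;u)}\tau .$$
These differ from $\langle\nabla V(x),u\rangle$ and $u^\top\nabla^2V(x)v$ by at most $\kappa\tau$ and $\rho\tau$, respectively. In any orthonormal basis they therefore define a vector $\hat g(x)$ and a symmetric matrix $\hat H(x)$ with
$$|\hat g(x)-\nabla V(x)|\le\eta,\qquad \|\hat H(x)-\nabla^2V(x)\|\le\eta,\qquad \eta:=(\kappa+\rho)d\tau .$$
We always take $\eta\le1/8$.

**Additional notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Hilbert–Schmidt norms. We set $\bar x=x/|x|$ and $\ell=\log(d\kappa/\varepsilon)$. The vector $z$ is standard Gaussian. The symbols $C,c>0$ denote absolute constants, and $\widetilde O$ hides powers of $\ell$.

## 3 A Cholesky framework for gradient-free inference

Section 3.1 constructs the Hessian estimator, and Section 3.2 places it in a descent scheme. The proofs are in Appendix A.

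### 3.1 Hessian estimation with low-rank control variates

**Preliminaries: randomly pivoted Cholesky.** Given $A\succeq0$, set $R_0=A$. At step $k$, choose an index $i$ with probability $(R_{k-1})_{ii}/\operatorname{tr}R_{k-1}$ and put
$$D_k=\frac{R_{k-1}e_ie_i^\top R_{k-1}}{(R_{k-1})_{ii}},\qquad R_k=R_{k-1}-D_k .$$
Take $D_k=0$ if $R_{k-1}=0$. Each $R_k$ is a positive semidefinite Schur complement, and $R_d=0$. The first $k$ steps read only the diagonal and $k$ columns of $A$.

**The truncated estimator.** Draw an independent $K\in\{1,\dots,d\}$ with $\mathbb P(K\ge k)=1/k$, and define
$$\mathrm{Chol}(A)=\sum_{k\le K}kD_k .$$
Each partial factorization serves as a control variate for the next, so the expensive later terms are rarely computed.

**Lemma 3.1.** *The matrix $Y=\mathrm{Chol}(A)$ satisfies*
$$Y\succeq0,\qquad \mathbb EY=A,\qquad \mathbb EY^2\preceq\operatorname{tr}(A)\,A .$$
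*It reads at most $d(2+\log d)$ entries of $A$ in expectation.*

Since the trace controls the second moment, we probe the trace first and spend queries in proportion to it. Set
$$\theta=d^2(2+\log d),\qquad \Theta=2\kappa+6\theta .$$

> **Algorithm 1: $\mathrm{Hess}(x,\Sigma)$**
>
> 1. Diagonalize $\Sigma=O\Lambda O^\top$ and set $B=O\Lambda^{1/2}$. Let $A=B^\top(\hat H(x)-\frac12I)B$, with $\hat H$ taken in the basis $O$. Entries of $A$ are computed on demand, using four queries each.
> 2. Draw standard Gaussians $u_1,u_2,u_3$ and set $v_j=Bu_j$. Compute $s=\frac13\sum_j|v_j|^2\big(\delta^2(x;\bar v_j,\bar v_j)-\frac12\big)$.
> 3. Draw $\nu\sim\mathrm{Poisson}(s/\theta)$. Let $Y$ be $\theta/s$ times the sum of $\nu$ independent copies of $\mathrm{Chol}(A)$.
> 4. Output $X=\frac12I+B^{-\top}YB^{-1}$.

**Lemma 3.2.** *Suppose $0\prec\Sigma\preceq2I$, and let $h=\operatorname{tr}(\Sigma\nabla^2V(x))$. Then*
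$$X\succeq\tfrac12I,\qquad \|\mathbb EX-\nabla^2V(x)\|\le\eta,\qquad \mathbb E\|B^\top XB-I\|_F^2\le d+\Theta h .$$
*The expected number of queries is at most $C(1+h/d)$.*

Under $q_*$, the mean of $h$ is $d$ by (1). A constant number of queries then gives second moment $\widetilde O(d^3+\kappa d)$.

### 3.2 Descent scheme and convergence guarantee

> **Algorithm 2: Cholesky natural gradient**
>
> *Input:* step size $\gamma$ and even horizon $T$. Start from $m_0=0$ and $S_0=I$.
>
> For $t=0,\dots,T-1$:
>
> 1. Draw $x_t\sim q_t:=\mathcal N(m_t,S_t^{-1})$ and a uniform coordinate $i$.
> 2. Set $S_{t+1}=(1-\gamma)S_t+\gamma\,\mathrm{Hess}(x_t,S_t^{-1})$.
> 3. Set $m_{t+1}=m_t-\frac\gamma2G_t$, where $G_t=d\,\delta(x_t;e_i)\,e_i$.
>
> *Output:* $q_t$ for a uniform $t\in\{T/2,\dots,T-1\}$.

If $m_*$ is known, we fix $m_t=m_*$ and skip step 3.

**Theorem 3.3 (Global convergence).** *Let $\Gamma=\Theta+\kappa d$, or $\Gamma=\Theta$ if $m_*$ is known. Take $\gamma=\varepsilon/(128\Gamma d)$, $T=2\lceil8\ell/\gamma\rceil$ and $\eta\le\gamma\Gamma/3$. Then $\mathbb E\Delta(\hat q)\le\varepsilon$. The expected number of queries is at most*
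$$C\,\frac{(d^3\log d+\kappa d^2)\,\ell}{\varepsilon}\quad\text{in general},\qquad C\,\frac{(d^3\log d+\kappa d)\,\ell}{\varepsilon}\quad\text{if }m_*\text{ is known}.$$

The same bounds hold for $Q$ and $Q_{\rm even}$, respectively. Indeed, by Markov's inequality it suffices to run with accuracy $\varepsilon/6$ and stop at six times the bound on the expected cost.

## 4 Main results: the optimal query complexity

### 4.1 Removing the extra cost of the mean

The term $\kappa d^2$ arises because Algorithm 2 does not precondition the mean. The right preconditioner must account for the fact that a change of covariance can partly compensate for a shift of the mean. This interaction is governed by the averaged third derivatives of $V$. The next lemma shows that convexity keeps them small.

**Lemma 4.1.** *Let $H$ be a random matrix, depending arbitrarily on $z$, with $0\preceq H\preceq2\kappa I$ and $\mathbb EH\preceq2I$. Then*
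$$\sum_{j=1}^d\|\mathbb E[z_jH]\|_F^2\le Cd\log(d\kappa).$$

Bessel's inequality would give only $O(\kappa d)$. We estimate these matrices once, near the optimum, and run stochastic gradient descent in the metric they define.

**Theorem 4.2 (Upper bound).** *For all $d,\kappa,\varepsilon$,*
$$Q(d,\kappa,\varepsilon)\le C\,\frac{(d^3+\kappa d)\log(d\kappa)}{\varepsilon}+\kappa\big(d\log(d\kappa)\big)^{C}.$$

Both results are proved in Appendix B.

### 4.2 Lower bounds

**Theorem 4.3 (Lower bound).** *Suppose that $d$ exceeds an absolute constant and that $\ell\le d^{1/8}$.*

1. *For every $\kappa\ge3$,*
$$Q_{\rm even}(d,\kappa,\varepsilon)\ge c\,\frac{d^3}{\varepsilon}\Big(\frac{\log d}{\log(d/\varepsilon)}\Big)^6 .$$
2. *If $\kappa\ge d^2$, then $Q_{\rm even}(d,\kappa,\varepsilon)\ge c\,\kappa d/(\varepsilon\ell^6)$. This holds even if each query also returns $\nabla V$ and $\nabla^2V$.*

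The proof is in Appendix C. For $\varepsilon\ge d^{-O(1)}$, the first bound is $\Omega(d^3/\varepsilon)$ with no logarithmic loss. Since $d^3\ge\kappa d$ when $\kappa\le d^2$, the theorems combine as follows.

**Corollary 4.4.** *In the range of Theorem 4.3, $Q_{\rm even}$ equals $(d^3+\kappa d)/\varepsilon$ up to powers of $\ell$. The same is true of $Q$ if either $\kappa\le d$ or $\varepsilon\le(d\log(d\kappa))^{-C}$.*

## 5 Discussion and future work

We determined the leading term in the cost of fitting a Gaussian from function values. Conditioning has only a logarithmic effect on this term until $\kappa$ reaches $d^2$. Beyond that point, one function value is as useful in the worst case as a full Hessian, up to logarithms.

One regime is unresolved. For asymmetric targets with $\kappa\gg d$ and moderate $\varepsilon$, our bounds differ by a factor of up to $d$. Closing this gap would require reducing the burn-in of Theorem 4.2 or showing that it is necessary. Our algorithms also use exact values at closely spaced points, and we count queries rather than arithmetic operations. Noisy evaluations may lead to a different rate.

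## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Positivity is immediate, and the cost bound follows from $\mathbb EK\le1+\log d$. Averaging over $K$ with the pivots fixed gives $\mathbb E_KY=\sum_kD_k=A$ and
$$\mathbb E_KY^2=\sum_{j,k}\min(j,k)\,D_jD_k=\sum_{i=0}^{d-1}\Big(\sum_{k>i}D_k\Big)^2=\sum_{i=0}^{d-1}R_i^2 .$$
The pivot rule gives
$$R_i^2=\operatorname{tr}(R_i)\,\mathbb E[D_{i+1}\mid R_i]\preceq\operatorname{tr}(A)\,\mathbb E[D_{i+1}\mid R_i].$$
Summing over $i$ and taking expectations completes the proof. ∎

### A.2 Proof of Lemma 3.2

We have $\frac38I\preceq\hat H-\frac12I\preceq\nabla^2V(x)$. Hence $0\prec A\preceq2\kappa I$ and $\operatorname{tr}A\le h$.

Let $s_0=\frac13\sum_ju_j^\top Au_j$. For a unit vector $v$, the numbers $\delta^2(x;v,v)-\frac12$ and $v^\top(\hat H-\frac12I)v$ are both at least $3/8$ and differ by at most $1/4$. Thus $s_0/2\le s\le2s_0$.

The ratio $s_0/\operatorname{tr}A$ is a convex combination of variables distributed as $\chi_3^2/3$. Since $\mathbb E[1/\chi_3^2]=1$, Jensen's inequality gives $\mathbb E[1/s]\le6/\operatorname{tr}A$.

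By Lemma 3.1 and the moments of a compound Poisson sum,
$$\mathbb E[Y\mid s]=A,\qquad \mathbb E[Y^2\mid s]\preceq A^2+\frac\theta s\operatorname{tr}(A)\,A .$$
Therefore $\mathbb EX=\hat H$ and $\mathbb E\|Y\|_F^2\le\Theta h$.

Next, $B^\top XB-I=Y-(I-\frac12B^\top B)$ is a difference of positive semidefinite matrices, the second of which is at most $I$. Its squared norm is thus at most $\|Y\|_F^2+d$. Finally, $\mathbb E\nu\le2h/\theta$, and each copy of $\mathrm{Chol}(A)$ costs at most $4\theta/d$ queries in expectation. ∎

### A.3 Proof of Theorem 3.3

By induction $S_t\succeq\frac12I$, so Lemma 3.2 always applies. Let $\sigma_i^2$ be the eigenvalues of $\Sigma_*S$, with $\sigma_i>0$, and define
$$D(S)=\sum_i(\sigma_i-1-\log\sigma_i),\qquad \Phi_t=D(S_t)+\tfrac12|m_t-m_*|^2 .$$
In Steps 1–3 we condition on the past and drop the index $t$. Put
$$g=\mathbb E_q\nabla V,\qquad H=B^\top(\mathbb E_q\nabla^2V)B,\qquad h=\operatorname{tr}H,$$
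$$\Xi=B^\top XB-I,\qquad M=(B^{-1}\Sigma_*B^{-\top})^{1/2}.$$
The eigenvalues of $M$ are the $\sigma_i$.

**Step 1: Convexity.** Couple $x=m+Bz\sim q$ with $x_*=m_*+BMz\sim q_*$. Strong convexity and Gaussian integration by parts give
$$\mathbb EV(x_*)\ge\mathbb EV(x)+\langle g,m_*-m\rangle+\langle H,M-I\rangle+\tfrac12|m-m_*|^2 .$$
Also $-\Delta=\mathbb EV(x_*)-\mathbb EV(x)-\log\det M$. Together these yield
$$\langle g,m_*-m\rangle+\langle H-I,M-I\rangle\le-\Delta-\Phi .\tag{2}$$

**Step 2: One update.** Since $B^\top S_{t+1}B=I+\gamma\Xi$, the matrix $\Sigma_*S_{t+1}$ is similar to $W=M(I+\gamma\Xi)M$. Expanding $\|M^{1/2}-M^{-1/2}W^{1/2}\|_F^2\ge0$ gives
$$\operatorname{tr}W^{1/2}\le\operatorname{tr}M+\tfrac\gamma2\langle\Xi,M\rangle .$$
We have $\gamma\Xi\succeq-\frac12I$, and $\log(1+u)\ge u-u^2$ for $u\ge-\frac12$. Hence
$$\log\det(I+\gamma\Xi)\ge\gamma\operatorname{tr}\Xi-\gamma^2\|\Xi\|_F^2 .\tag{3}$$
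Including the update of the mean, we obtain
$$\Phi_{t+1}\le\Phi+\tfrac\gamma2\big(\langle G,m_*-m\rangle+\langle\Xi,M-I\rangle\big)+\tfrac{\gamma^2}2\|\Xi\|_F^2+\tfrac{\gamma^2}8|G|^2 .\tag{4}$$

**Step 3: Bias and variance.** We have $|\mathbb EG-g|\le\eta$ and $\|\mathbb E\Xi-(H-I)\|\le2\eta$. Moreover, $|\sigma-1|\le2(\sigma-1-\log\sigma)+2$ for all $\sigma>0$. The expectation of the parenthesis in (4) therefore exceeds the left side of (2) by at most
$$4\eta\Phi+5\eta d\le\tfrac12\Phi+5\eta d .$$

Since $F$ is $\kappa$-smooth in $m$, we have $|g|^2\le2\kappa\Delta$. Fact D.1 gives $\mathbb E_q|\nabla V-g|^2\le\mathbb E_q\|\nabla^2V\,B\|_F^2\le\kappa h$. Hence
$$\mathbb E|G|^2\le2d(2\kappa\Delta+\kappa h+\eta^2).$$
This term is absent when $m_*$ is known. In both cases, Lemma 3.2 and the conditions $\gamma\Gamma\le\frac14$ and $3\eta\le\gamma\Gamma$ give
$$\mathbb E\Phi_{t+1}\le(1-\tfrac\gamma4)\Phi-\tfrac\gamma4\Delta+\gamma^2\Gamma(h+2d).\tag{5}$$

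**Step 4: The average trace.** Because $\nabla^2V\succeq I$, the conditional mean of $\operatorname{tr}\Xi$ is at least $(1-\eta)h_t-d$. By (3) and Lemma 3.2, the conditional mean of $\log\det S_{t+1}-\log\det S_t$ is at least $\gamma h_t/2-2\gamma d$.

On the other hand, $\mathbb ES_T\preceq2\kappa I$, so Jensen's inequality gives $\mathbb E\log\det S_T\le d\log(2\kappa)$. Summing over $t$,
$$\sum_{t<T}\mathbb Eh_t\le4dT+\frac{2d\log(2\kappa)}\gamma\le6dT .\tag{6}$$
By Lemma 3.2, the expected number of queries is at most $CT$, which is the claimed bound.

**Step 5: Combining.** By (1), $\kappa^{-1}I\preceq\Sigma_*\preceq I$ and
$$|m_*-x^\circ|^2\le\mathbb E_{q_*}\langle\nabla V(x),x-x^\circ\rangle=d .$$
Hence $\Phi_0\le\frac d2\log\kappa+2d\le d\kappa$.

Iterate (5) over the first half of the run, and then sum it over the second half. By (6), the additive terms total at most $8\gamma^2\Gamma dT$. Since $\gamma T\ge16\ell$,
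$$\mathbb E\Delta(\hat q)\le\frac8{\gamma T}\,e^{-\gamma T/8}\,d\kappa+64\gamma\Gamma d\le\varepsilon .\qquad∎$$

## B Proofs for Section 4.1

### B.1 Proof of Lemma 4.1

Let $A_j=\mathbb E[z_jH]$, $W=\sum_jA_j^2$ and $t=\operatorname{tr}W$. We may assume $t>0$. Put $s=\sqrt{t/d}$ and $P=sI+W/s$, so that $\operatorname{tr}P=2\sqrt{td}$.

Since $P^{-1}\preceq I/s$, we have $\sum_jA_jP^{-1}A_j\preceq W/s\preceq P$. Thus Fact D.2 applies to
$$Z=\sum_jz_jP^{-1/2}A_jP^{-1/2}.$$
With $u=\sqrt{2\log(2\kappa d)}$, it gives $\mathbb E(\lambda_{\max}(Z)-u)_+\le1/(2\kappa)$. Consequently,
$$t=\mathbb E\Big\langle H,\sum_jz_jA_j\Big\rangle\le\mathbb E\big[\operatorname{tr}(HP)\,\lambda_{\max}(Z)\big]\le(2u+1)\operatorname{tr}P .$$
This rearranges to $t\le4(2u+1)^2d$. ∎

### B.2 Local geometry

Let $n=C_0d\log(d\kappa)$ and $r=n^{-4}$, where $C_0$ is a sufficiently large absolute constant. The other constants in this subsection do not depend on $C_0$.

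Let $U$ be an invertible affine reparameterization of $V$ with $\nabla^2U\preceq2\kappa I$. For $w=(m,L)$ with $L$ symmetric and positive definite, define the convex function
$$f(w)=\mathbb EU(m+Lz)-\log\det L .$$
Up to a constant, this is $F$ in the new coordinates. Let $\mathcal W$ be the Euclidean ball of radius $r$ around $w_0=(0,I)$. Writing $H=\nabla^2U(m+Lz)$, set
$$g_w=\mathbb E\nabla U(m+Lz),\qquad H_w=\mathbb EH,\qquad \mathcal T_wA=\mathbb E[HAz]\quad(A\text{ symmetric}).$$
Then $\nabla f(w)=(g_w,\ \operatorname{sym}(H_wL)-L^{-1})$.

**Lemma B.1.** *Suppose that the minimizer $w_*$ of $f$ lies in $\mathcal W$. Then $\|\mathcal T_{w_0}\|_F^2\le Cn$, and $\|H_w-I\|\le\frac12$ and $|g_w|\le1$ on $\mathcal W$. Moreover, for any linear map $\mathcal T$ with $\|\mathcal T-\mathcal T_{w_0}\|_F\le\frac12$, the function $f$ is $\frac16$-strongly convex on $\mathcal W$ in the norm*
$$\|(u,A)\|_{\mathcal T}^2=|u+\mathcal TA|^2+\|A\|_F^2 .$$

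*Proof.* Write $H_w$ and $\mathcal T_w$ as integrals over $y=m+Lz$ against its density $p_w$. By the Gaussian tail bound, the region $|y|^2>n$ contributes at most $r$ to either integral. On $|y|^2\le n$, for $w,w'\in\mathcal W$,
$$|\log(p_w/p_{w'})|\le Crn,\qquad |L^{-1}(y-m)-y|\le Cr\sqrt n .$$

By (1), $H_{w_*}=L_*^{-2}$. Positivity of $\nabla^2U$ and the density comparison then give $\|H_w-I\|\le Crn$. Since $\|\nabla^2U\|_F\le\operatorname{tr}\nabla^2U$, they also give $\|\mathcal T_w-\mathcal T_{w_0}\|_F\le Crn^{3/2}d$. Lemma 4.1 gives $\|\mathcal T_{w_0}\|_F^2\le Cn$. It follows that
$$\|H_w^{-1}\mathcal T_w-\mathcal T_{w_0}\|_F\le Cn^{-3/2}\le\tfrac12 .$$
The derivative of $g_w$ in direction $(u,A)$ is $H_wu+\mathcal T_wA$, and $g_{w_*}=0$. Hence $|g_w|\le Cr\sqrt n\le1$.

Now put $v=u+Az$. The second derivative of $f$ in direction $(u,A)$ is at least $\mathbb E[v^\top Hv]+\frac12\|A\|_F^2$. We have the identity
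$$u+\mathcal TA=H_w^{-1}\mathbb E[Hv]+(\mathcal T-H_w^{-1}\mathcal T_w)A .$$
By Cauchy–Schwarz, $|H_w^{-1/2}\mathbb E[Hv]|^2\le\mathbb E[v^\top Hv]$. Therefore
$$\|(u,A)\|_{\mathcal T}^2\le4\,\mathbb E[v^\top Hv]+3\|A\|_F^2,$$
which is at most six times the second derivative. ∎

### B.3 Proof of Theorem 4.2

**Step 1: Burn-in.** Run Algorithm 2 with accuracy $n^{-10}/20$, at an expected cost of $\kappa n^{O(1)}$. Its output $q'=\mathcal N(m',\Sigma')$ has $\Sigma'\preceq2I$. With probability at least $0.95$, it also has $\Delta(q')\le n^{-10}$.

First apply Lemma B.1 in coordinates where $q_*$ is standard. Since $\|\mathcal T_{w_0}\|^2\le Cn$, the function $f$ is $(c/n)$-strongly convex on $\mathcal W$ in the Euclidean norm. By convexity, the parameter $(m,L)$ of $q'$ lies within $r/4$ of $w_0$.

In coordinates where $q'$ is standard, $q_*$ has parameter $(-L^{-1}m,L^{-1})$ up to a rotation. This point lies in $\mathcal W$. Lemma B.1 therefore applies to
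$$U(y)=V(m'+By),$$
where $B$ is the factor of $\Sigma'$ used by Algorithm 1. From now on take $\eta\le c\varepsilon/n^2$.

**Step 2: Estimating the metric.** Average the maps $A\mapsto\nabla^2U(z)Az$ over independent samples $z$, using full finite-difference Hessians. The truncation in Lemma B.1 gives $\mathbb E[\|\nabla^2U(z)\|_F^2|z|^2]\le C\kappa dn$.

Thus $C\kappa dn$ samples, each costing $O(d^2)$ queries, yield a map $\mathcal T$ with $\|\mathcal T-\mathcal T_{w_0}\|_F\le\frac12$ with probability at least $0.95$. Set $P=I+\mathcal T\mathcal T^*$ and $|b|_P^2=b^\top Pb$. Then $\operatorname{tr}P\le Cn$, and the squared dual norm of a pair $(b,G)$ is
$$|b|^2+\|G-\mathcal T^*b\|_F^2\le2|b|_P^2+2\|G\|_F^2 .$$

**Step 3: The gradient in $L$.** At $w\in\mathcal W$, draw $y=m+Lz$ and $X=\mathrm{Hess}(m'+By,\Sigma')$. Use the estimate $\operatorname{sym}(B^\top XBL)-L^{-1}$. Since $\operatorname{tr}H_w\le2d$, Lemma 3.2 gives expected cost $O(1)$ and second moment at most $C\Theta d\le C(d^2+\kappa)n$.

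**Step 4: The gradient in $m$.** Let $\beta=|\nabla U(y)|_P$. We have
$$\|P^{1/2}HL\|_F^2\le2\|H\|\operatorname{tr}(PH),\qquad \|H\|\le\min\{2\kappa,\operatorname{tr}H\}.$$
Fact D.1, Cauchy–Schwarz and $|g_w|_P^2\le Cn$ now give
$$\mathbb E\beta^2\le C\kappa n,\qquad \mathbb E\beta\le C\sqrt n+C\sqrt{\operatorname{tr}H_w\cdot\operatorname{tr}(PH_w)}\le C\sqrt{dn}.\tag{7}$$

Draw two standard Gaussians $u_1,u_2$. Estimate the vector $(\langle\nabla U(y),P^{1/2}u_j\rangle)_{j=1,2}$ by finite differences, with a radius small enough that the error is at most $1$. Let $s$ be one plus the norm of this estimate. Then
$$\max\{1,\beta\chi\}\le s\le\beta\chi+2,$$
where, given $y$, the variable $\chi$ is the norm of a standard planar Gaussian. Both $\chi$ and $1/\chi$ have finite mean.

Set $\theta'=d\sqrt{dn}$ and $p=\min\{1,s/\theta'\}$. With probability $p$, compute the full finite-difference gradient $b$ of $U$ at $y$ and return $b/p$. Otherwise return zero. By (7), the expected cost is $O(1+d\,\mathbb Es/\theta')=O(1)$. The second moment in $|\cdot|_P$ is at most
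$$2\,\mathbb E\big[(\beta^2+1)(1+\theta'/s)\big]\le C\big(\mathbb E\beta^2+\theta'(1+\mathbb E\beta)\big)\le C(d^2+\kappa)n .$$

**Step 5: Combining.** The joint estimator has second moment at most $C(d^2+\kappa)n$ in the dual norm, and bias at most $C\eta\sqrt n$. The diameter of $\mathcal W$ in $\|\cdot\|_{\mathcal T}$ is at most $1$. By Fact D.3, projected stochastic gradient descent reaches expected error $\varepsilon/20$ in $C(d^2+\kappa)n/\varepsilon$ steps.

Apply Markov's inequality to the final error and to the query counts of the first and last phases, each at level $0.05$. Including Steps 1 and 2, the total failure probability is at most $1/4$. ∎

## C Proof of Theorem 4.3

Call $V$ *admissible* if it is even, satisfies $\frac12I\preceq\nabla^2V\preceq\frac\kappa2I$, and has a $\rho$-Lipschitz Hessian. Here $\rho$ is a deterministic constant that we are free to choose. The rescaled potential $V(\sqrt2\,\cdot)$ belongs to the class of Section 2, and rescaling preserves $\Delta$.

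Throughout, $d$ is large. "With high probability" means with probability tending to one as $d\to\infty$, uniformly over the stated range.

### C.1 Reduction to guessing a direction

**Lemma C.1.** *Let $\sigma^2\ge40\varepsilon$. Suppose a random potential $V$ and a random symmetric matrix $J$ satisfy the following conditions with probability at least $0.9$:*

1. *$V$ is admissible, $\|J\|_F^2\ge\sigma^2/2$ and $\|J\|\le1$.*
2. *$\|\mathbb E_z\nabla^2V(z)-I-J\|_F\le\|J\|_F/20$.*
3. *$\mathbb E_z[(Jz)^\top\nabla^2V(z-sJz)(Jz)]\le2\|J\|_F^2$ for all $s\in[0,\frac14]$.*

*Suppose also that $\mathbb E\langle Z,J\rangle^2\le\sigma^2/200$ whenever $Z$ is a symmetric matrix with $\|Z\|_F=1$ produced by a deterministic $N$-query algorithm. Then $Q_{\rm even}>N$.*

*Proof.* Work on the event that conditions 1–3 hold. The function $f(m,L)=\mathbb E_zV(m+Lz)-\log\det L$ is $\frac12$-strongly convex. Its gradient at $(0,I)$ is $(0,J')$, where $J'=\mathbb E_z\nabla^2V(z)-I$.

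The second derivative of $s\mapsto f(0,I-sJ)$ is at most $4\|J\|_F^2$ on $[0,\frac14]$. Hence
$$f(0,I-J/4)\le f(0,I)-\|J\|_F^2/10 .$$
Since $\varepsilon\le\|J\|_F^2/20$, every $\varepsilon$-optimal point $(m,I+A)$ satisfies
$$-\langle J',A\rangle\ge\tfrac14\|A\|_F^2+\tfrac1{20}\|J\|_F^2\ge\|A\|_F\|J\|_F/\sqrt{20}.$$
In particular $A\ne0$, and $Z=-A/\|A\|_F$ satisfies $\langle Z,J\rangle\ge\|J\|_F/6$.

An algorithm that succeeds with probability $2/3$ would therefore give $\mathbb E\langle Z,J\rangle^2\ge0.6\,\sigma^2/72>\sigma^2/200$. Fixing its random seed contradicts the hypothesis. ∎

### C.2 Proof of part 1

We hide a random quadratic behind a random polynomial of higher degree.

**Step 1: Construction.** Let $p=\lceil12+2\log(1/\varepsilon)/\log d\rceil$ and $k=2p+2$, so that $k\le\sqrt d$. Let $\mathbb S$ be the space of traceless symmetric matrices, and let $D\asymp d^2$ be its dimension. Let $G=(G_1,G_2)$ be standard Gaussian in $(\mathbb R^d)^{\otimes k}\oplus\mathbb S$.

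Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[\frac12,2]$ and vanishes outside $[\frac14,4]$. Define
$$V(x)=\tfrac12|x|^2+|x|^2\chi(|x|^2/d)\big(a\langle G_1,\bar x^{\otimes k}\rangle+b\langle G_2,\bar x^{\otimes2}\rangle\big).$$
Here $a=c_1/(k^3\sqrt d)$ for a small constant $c_1$, and $b^2=40\varepsilon/D$. In our range, $b\le a$.

**Step 2: Admissibility.** The perturbation is even and has the form $d\,\langle G,\Psi(x/\sqrt d)\rangle$. The map $\Psi$ is supported in $|y|\le2$. By the product rule, its derivatives of order at most three are bounded by $Cak^3$.

Hence $(y,v)\mapsto D^2\Psi(y)[v,v]$ is $Cak^3$-Lipschitz on $\{|y|\le2,\ |v|\le1\}$. Fact D.4 gives
$$\mathbb E\sup_x\|\nabla^2V(x)-I\|\le Cak^3\sqrt d=Cc_1 .$$
For small $c_1$, the supremum is at most $\frac12$ with probability at least $0.98$. The third derivative is almost surely bounded, so some deterministic $\rho$ works with probability $0.99$. This proves admissibility and condition 3.

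**Step 3: The averaged Hessian.** We use $\mathbb E_z\nabla^2V(z)=\mathbb E_z[V(z)(zz^\top-I)]$ and the independence of $|z|$ and $\bar z$. The term involving $G_2$ contributes
$$J=\zeta bG_2,\qquad \zeta=\frac{2\,\mathbb E[|z|^4\chi(|z|^2/d)]}{d(d+2)}\in[1,2].$$
With $z'$ an independent copy of $z$, the contribution of $G_1$ has expected squared norm at most
$$Cd^4\,\mathbb E\langle\bar z,\bar z'\rangle^k\le Cd^4(k/d)^{k/2}\le Cd^{4-k/4}\le\varepsilon/d .$$
Set $\sigma^2=\zeta^2b^2D\ge40\varepsilon$. With high probability, $\|J\|_F^2\ge\sigma^2/2$ and the contribution of $G_1$ has norm at most $\sqrt\varepsilon/10$. Together with Step 2, this gives conditions 1 and 2.

**Step 4: Information in $N$ queries.** Query $x_i$ reveals at most $\langle G,\psi_i\rangle$, where $\psi_i=(a\bar x_i^{\otimes k},\,b\,\mathrm{proj}_{\mathbb S}\,\bar x_i^{\otimes2})$. Give the algorithm this number, and let $\Pi$ be the projection onto the span of the $\psi_i$. By successive Gaussian conditioning, the law of $G$ given the transcript has covariance $I-\Pi$.

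Let $P$ be the projection onto the span of the tensors $\bar x_i^{\otimes(p+2)}$. It has rank at most $N$. For $A\in\mathbb S$, consider the linear map
$$\xi\mapsto P(A\otimes\xi),\qquad \xi\in(\mathbb R^d)^{\otimes p},$$
and regard it as a tensor $Y_A$ of order $k$. For every query,
$$\langle Y_A,\bar x_i^{\otimes k}\rangle=\langle\bar x_i^{\otimes(p+2)},P(A\otimes\bar x_i^{\otimes p})\rangle=\langle A,\bar x_i^{\otimes2}\rangle .$$
Thus $\Pi(0,A)=\Pi(\frac baY_A,0)$. Summing over orthonormal bases of $A$'s and $\xi$'s gives
$$\sum_A|\Pi(0,A)|^2\le\frac{b^2}{a^2}\sum_{A,\xi}|P(A\otimes\xi)|^2\le\frac{b^2}{a^2}\,N .$$

The conditional covariance of $G_2$ therefore has trace at least $D-Nb^2/a^2$ and norm at most $1$. By the law of total variance, its conditional mean has expected squared norm at most $Nb^2/a^2$. It follows that
$$\mathbb E\langle Z,J\rangle^2\le\frac{\sigma^2}D\Big(1+\frac{Nb^2}{a^2}\Big).$$
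This is at most $\sigma^2/200$ whenever $N\le Da^2/(400b^2)$. The latter quantity is at least $c\,d^3/(\varepsilon k^6)$, and Lemma C.1 applies. ∎

### C.3 Proof of part 2

We now place the curvature on many ridges, each of which is hard to find.

**Step 1: Construction.** For small absolute constants $c_2,c_3$, set
$$k=\Big\lceil\frac{c_2d^2}{\varepsilon\ell^2}\Big\rceil,\qquad \sigma^2=40\varepsilon,\qquad \beta=\frac\sigma{\sqrt k},\qquad \lambda=\frac{c_3\kappa}{\ell^4}.$$
Then $k\ge3d$, $\beta k/d\le9\sqrt{c_2}/\ell$, and $\beta/\lambda\asymp\varepsilon\ell^5/(\kappa d)$.

For $a\ge2$, define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(s)=\min\{1,a(|s|-a)_+\}$. Gaussian tail estimates give $\mathbb E\phi''(z_1)\asymp e^{-a^2/2}/a$. By continuity we can choose $a$ so that $\lambda\,\mathbb E\phi''(z_1)=\beta$, and this choice satisfies $4\le a^2\le2\ell$.

Draw independent uniform unit vectors $w_1,\dots,w_k$, and put
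$$U(x)=\lambda\sum_i\phi(\langle w_i,x\rangle),\qquad \widetilde V(x)=\tfrac12\Big(1-\frac{\beta k}d\Big)|x|^2+U(x).$$
Then
$$\mathbb E_z\nabla^2\widetilde V(z)-I=\beta\sum_i(w_iw_i^\top-I/d)=:J .$$

Distant queries would reveal the ridges, so we cut them off. Let $t(x)=a^2(|x|^2/d-1)$ and $\mathcal B=\{x:t(x)\le3\}$. Fix a smooth $\chi$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Fix a smooth convex $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$. For a large constant $C_1$, define
$$V(x)=\tfrac12\Big(1-\frac{\beta k}d\Big)|x|^2+\chi(t(x))\,U(x)+C_1\lambda\ell^3\,\omega(x),\qquad \omega(x)=\frac d{a^2}\,\psi(t(x)).$$

**Step 2: Admissibility.** For fixed $x\in\mathcal B$, Fact D.5 gives
$$\mathbb P\big(|\langle w_i,x\rangle|\ge a-1/a\big)\le p_0:=25e^{-a^2/2}\le Ca\beta/\lambda .\tag{8}$$
Since $\kappa\ge d^2$, we have $kp_0\le1$. The probability that at least $3d$ indices satisfy the event in (8) is thus at most $1/(3d)!$.

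The ball $\mathcal B$ has a $(1/a)$-net with at most $d^d$ points. So, with high probability, at most $3d$ ridges are active at any point of $\mathcal B$. By Fact D.5 and a union bound over at most $k^{3d}\le e^{Cd\ell}$ subsets, with high probability
$$\max_{|S|\le3d}\Big\|\sum_{i\in S}w_iw_i^\top\Big\|\le C\ell,\qquad \Big\|\sum_{i\le k}w_iw_i^\top\Big\|\le\frac{Ck}d .\tag{9}$$

On $\mathcal B$ we therefore have $\|\nabla^2U\|\le C\lambda\ell$. Integrating from the origin gives $|\nabla U|\le C\lambda\ell\sqrt d$ and $U\le C\lambda\ell d$. Also $|\nabla t|\le Ca^2/\sqrt d$ and $\|\nabla^2t\|=2a^2/d$ on $\mathcal B$. The product rule gives $\|\nabla^2(\chi(t)U)\|\le C\lambda\ell^3$ everywhere.

Next,
$$\nabla^2\omega=2\psi'(t)\,I+4\psi''(t)\,\frac{a^2}d\,xx^\top .$$
This lies between $0$ and $C\ell I$, and it equals $2I$ where $t\ge2$. Where $t\le2$, we have $\chi(t)U=U$, which has a positive semidefinite Hessian. Taking $C_1$ large and then $c_3$ small gives $\frac12I\preceq\nabla^2V\preceq\frac\kappa2I$. The function $V$ is even, and its Hessian has a deterministic Lipschitz constant.

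**Step 3: The conditions on $J$.** We have
$$\|J\|_F^2/\beta^2=k(1-1/d)+2\sum_{i<j}\big(\langle w_i,w_j\rangle^2-1/d\big).$$
The summands are centered and pairwise uncorrelated, with variance at most $3/d^2$. Chebyshev's inequality gives $\|J\|_F^2\ge\sigma^2/2$ with high probability. By (9), $\|J\|\le C\beta k/d\le1/(8a^2)$ when $c_2$ is small.

Let $L=I-sJ$ with $s\in[0,\frac14]$. The event $t(Lz)\ge1$ implies $|z|^2\ge d(1+\frac1{2a^2})$, which has probability at most $e^{-cd/\ell^2}$. The Hessians of $V$ and $\widetilde V$ agree on $\{t<1\}$ and differ by at most $e^{C\ell}$ elsewhere. Since $\ell\le d^{1/8}$, condition 2 follows. For the same reason, it suffices to check condition 3 for $\widetilde V$ with constant $3/2$.

As $|Lw_i|\le1+1/(8a^2)$, decomposing $Jw_i$ along and orthogonally to $Lw_i$ gives
$$\mathbb E_z\big[\mathbf 1\{|\langle Lw_i,z\rangle|>a\}\,\langle Jw_i,z\rangle^2\big]\le Cae^{-a^2/2}|Jw_i|^2\le Ca^2\frac\beta\lambda|Jw_i|^2 .$$
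By (9), for small $c_2$,
$$\mathbb E_z[(Jz)^\top\nabla^2\widetilde V(Lz)(Jz)]\le\Big(1+Ca^2\frac{\beta k}d\Big)\|J\|_F^2\le\tfrac32\|J\|_F^2 .$$

**Step 4: Information in $N$ queries.** Strengthen the oracle so that a query $x\in\mathcal B$ reveals every pair $(i,w_i)$ with $|\langle w_i,x\rangle|\ge a$. Outside $\mathcal B$, the function $V$ is already known. This oracle determines $V$ in a neighborhood of each query, and hence its derivatives there. Let $N\le1/(400p_0)$.

Until index $i$ is revealed, the queries coincide with those of a run in which ridge $i$ is deleted. That run is independent of $w_i$. By (8), index $i$ is revealed with probability at most $Np_0$.

Given the transcript, the unrevealed vectors are independent and uniform on a subset of the sphere of measure at least $1-Np_0\ge\frac12$. The conditional mean of each such $w_iw_i^\top$ is at most $2I/d$. Its total conditional variance is thus at least $1-4/d$. Since $\mathbb E\|J\|_F^2\le\sigma^2$, the law of total variance gives
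$$\mathbb E\big\|\mathbb E[J\mid\text{transcript}]\big\|_F^2\le\sigma^2(Np_0+4/d).$$
Also $(w^\top Zw)^2\le|Zw|^2$, so the conditional variance of $\langle Z,J\rangle$ is at most $2\sigma^2/d$. Therefore
$$\mathbb E\langle Z,J\rangle^2\le\sigma^2(Np_0+6/d)\le\sigma^2/200 .$$
The proof of Lemma C.1 does not depend on the type of oracle, so it applies. Finally, $1/p_0\ge c\lambda/(a\beta)\ge c\,\kappa d/(\varepsilon\ell^6)$. ∎

## D Technical preliminaries

**Fact D.1 (Gaussian Poincaré inequalities; see Pisier, 1986, for the second).** For a Lipschitz $C^1$ map $\Psi:\mathbb R^d\to\mathbb R^d$,
$$\mathbb E|\Psi(z)-\mathbb E\Psi|^2\le\mathbb E\|D\Psi(z)\|_F^2,\qquad \mathbb E|\Psi(z)-\mathbb E\Psi|\le\tfrac\pi2\,\mathbb E\|D\Psi(z)\|_F .$$

**Fact D.2 (Tropp, 2012).** If fixed symmetric $d\times d$ matrices satisfy $\sum_jA_j^2\preceq I$, then for $u\ge0$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jz_jA_j\Big)\ge u\Big)\le de^{-u^2/2}.$$

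**Fact D.3 (Lacoste-Julien et al., 2012).** Let $f$ be $\mu$-strongly convex on a closed convex set, in a norm induced by an inner product. Run $T$ steps of projected stochastic gradient descent in that inner product, with step sizes $2/(\mu(t+1))$, and average the iterates with weights proportional to $t$. If the gradient estimates are unbiased with second moment at most $\sigma^2$, the expected error is at most $2\sigma^2/(\mu(T+1))$.

A conditional bias of norm at most $b$ changes the convexity inequality at each step by at most $b$ times the diameter of the set. It adds the same amount to the final bound.

**Fact D.4 (Sudakov–Fernique; Vershynin, 2018).** Let $\Psi$ be a $K$-Lipschitz map from a subset of the ball of radius $3$ in $\mathbb R^{2d}$ into a Euclidean space, with $\Psi(0)=0$. For a standard Gaussian $G$ in that space,
$$\mathbb E\sup_y|\langle G,\Psi(y)\rangle|\le CK\sqrt d .$$

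**Fact D.5 (Spherical caps and subgaussian matrices; see Vershynin, 2018, for the second bound).** For independent uniform unit vectors $w_i\in\mathbb R^d$, a fixed unit vector $v$, and $u\ge0$,
$$\mathbb P(|\langle w_1,v\rangle|\ge u)\le2e^{-du^2/2},\qquad \mathbb P\Big(\Big\|\sum_{i\le s}w_iw_i^\top\Big\|>C\,\frac{s+d+u}d\Big)\le2e^{-u}.$$
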